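# Two Noisy Relevance Orderings per Instance Suffice to Learn Linearly Separable Multi-Label Rankings in Polynomial Time When Most Labels Are Irrelevant

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-label learning with pairwise relevance ordering (PRO), an annotator only says which of two labels suits an instance better. The existing guarantee concerns the global minimizer of a non-convex risk and an annotator who never errs. In this paper, we give a polynomial-time algorithm that tolerates instance-dependent errors. We assume that some linear scorer has zero ranking loss and that fewer than half of the $q\ge3$ labels are relevant to each instance. Answers are conditionally independent, ties are broken by a fair coin, and every other answer is wrong with an unknown probability that is bounded away from $1/2$ and may depend on the instance and the pair. We show that two random orderings per instance then suffice to reach arbitrarily small ranking loss, for every distribution of finite-precision features and without a margin. If each label is a halfspace and label sets are non-empty, the label sets are recovered as well. For statistical query algorithms, which include ours, we prove $2^{\Omega(\sqrt d)}$ lower bounds in dimension $d$. One ordering per instance is not enough, even without noise. Observing all the labels under the same kind of noise is not enough either.

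## 1 Introduction

Multi-label learning predicts which of $q$ labels apply to an instance. Since complete annotation is expensive, Xie and Huang [2021] proposed to learn from pairwise relevance ordering (PRO), where each instance comes with $K$ statements of the form "label $j$ is more relevant than label $k$". They bound the estimation error of an empirical risk minimizer built from a symmetric surrogate loss.

This leaves open whether such cheap supervision can be used efficiently. A bounded, non-constant symmetric loss is not convex, and no efficient way to compute the minimizer is given. Moreover, PRO is meant for non-expert annotators, who err more often on some instances and some pairs than on others.

There is good reason to expect such errors to make the problem intractable. With two labels, exactly one of which is relevant, it is the problem of learning a halfspace with Massart noise. Efficient algorithms for that problem reach the worst-case noise rate, and there is strong evidence that they cannot recover the target classifier. With more labels, each pair poses a similar problem, in which ties contribute pure noise.

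We show that the labels can nevertheless be learned jointly. Suppose that some linear scorer ranks the labels perfectly, that ties are broken fairly, and that errors are independent with rates bounded away from $1/2$. Suppose also that the label sets come from a known family that contains no non-trivial set together with its complement. The sets with fewer than $q/2$ labels form such a family. Our results are as follows.

- **Two orderings suffice.** For every $q\geq 3$, two random orderings per instance give ranking loss $\varepsilon$ in polynomial time, with no margin or distributional assumption on the features (Theorem 2).
- **Two orderings give access to every loss.** After a polynomial-time first stage, any bounded loss of the clean label vector can be estimated with arbitrarily small bias, up to a bounded reweighting of the examples with non-constant label vectors (Theorem 1).
- **The result is sharp for statistical query (SQ) algorithms.** With one ordering, the SQ complexity is $2^{\Omega(\sqrt d)}$. The same holds for any fixed number of orderings if complementary label sets are allowed, and for any fixed number of noisy copies of the *entire label vector*, in both cases at a suitable constant noise level (Theorem 3).

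PRO was introduced as a weaker substitute for labels. Under instance-dependent noise, it can be computationally stronger than labels.

The method uses the product of two answers that share a label. Its mean is positive when the shared label differs from both of the others, and is exactly zero otherwise, whatever the error rates are. A quartic identity turns this signal into a linear program, whose solution names in each triple of labels one that is not the odd one out. A combinatorial lemma then shows that few label sets agree with these choices, and that each of them can be recognized from a single pair of labels.

## 2 Related Works

Linear multi-label ranking goes back to Elisseeff and Weston [2002]. Hüllermeier et al. [2008] learn one model for each pair of labels, and Huang et al. [2015] query relevance orderings actively. We use the passive framework of Xie and Huang [2021], including the fair coin for ties that appears in their proofs and experiments. Their analysis does not assume separability, but it treats neither running time nor annotator errors. Symmetric losses are known to tolerate certain instance-dependent noise at their global minimizers [Ghosh et al., 2017], which again is not a computational guarantee.

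The closest algorithmic work that we know is that of Fotakis et al. [2022]. They learn linear label rankings in polynomial time from complete rankings with bounded noise, assuming Gaussian features. Diakonikolas et al. [2026] give robust multiclass algorithms, also for Gaussian features. Fotakis et al. [2021] simulate statistical queries from coarse labels when the coarsening does not depend on the instance. Hopkins et al. [2020] use actively chosen comparisons between instances. To our knowledge, no earlier polynomial-time algorithm reaches vanishing ranking loss from noisy relevance orderings under arbitrary feature distributions.

For halfspaces with Massart noise of rate at most $\eta$ [Massart and Nédélec, 2006], distribution-free algorithms reach error $\eta+\varepsilon$ on the noisy labels [Diakonikolas et al., 2019, Chen et al., 2020, Chandrasekaran et al., 2024]. Reaching the optimal error is hard for SQ algorithms [Chen et al., 2020, Diakonikolas and Kane, 2022, Nasser and Tiegel, 2022] and under lattice assumptions [Diakonikolas et al., 2022]. With three classes, it is SQ-hard even for a known noise matrix [Diakonikolas et al., 2025]. Hardness of learning from noisy labels is thus a known phenomenon, and our main contribution is the algorithm.

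We borrow several tools. The view of Massart noise as a reweighting appears in Chen et al. [2020]. Lemma 1 is a version of the noise-tolerant linear programming methods of Cohen [1997], Blum et al. [1998] and Dunagan and Vempala [2004]. Lemma 4 was suggested by Menger's [1928] study of metric spaces in which all triples are collinear. The lower bounds use the correlation argument of Blum et al. [1994]. Their instances are discrete relatives, in the style of Regev [2005], of the hidden-direction instances of Diakonikolas et al. [2017, 2025] and Nasser and Tiegel [2022].

## 3 Preliminaries

Let $q\ge 3$. Features have finite precision and include a constant coordinate:
$$\mathcal X=\{x\in\mathbb Z^d: x_1=1,\ \|x\|_\infty\le 2^L\}.$$
Examples $(x,y)$ follow an arbitrary distribution $p$ on $\mathcal X\times\{0,1\}^q$, where $y_j=1$ means that label $j$ is relevant. A label vector is *constant* if it is $\mathbf 0$ or $\mathbf 1$. We write $e_j$ for the $j$-th unit vector. For a scorer $f:\mathcal X\to\mathbb R^q$, define
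$$\operatorname{err}(f)=\Pr\big[\exists j,k:\ y_j=1,\ y_k=0,\ f_j(x)\le f_k(x)\big].$$
The ranking risk, which is the expected number of misordered pairs, is at most $\frac{q^2}{4}\operatorname{err}(f)$. Outside the error event, coverage and average precision also take their best possible values. A scorer is *linear* if $f_j(x)=\langle w_j,x\rangle$.

An SQ algorithm [Kearns, 1998] accesses the observed examples only by submitting functions with values in $[-1,1]$. It receives their expectations up to an arbitrary additive error $\tau$, called the tolerance.

We need the fact that linear inequalities can be solved from approximate averages. The supplementary material contains a proof of the form that we use.

**Lemma 1.** *Let $\nu$ be a non-negative measure of mass at most one on $V=\{v\in\mathbb Z^D:\|v\|_\infty\le2^B\}$. Suppose that some $w$ satisfies $\langle w,v\rangle>0$ on the support of $\nu$. For $\varepsilon\in(0,1)$, a deterministic algorithm finds, in time $\operatorname{poly}(D,B,1/\varepsilon)$, a vector $\hat w$ with*
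$$\nu\{v:\langle\hat w,v\rangle\le0\}\le\varepsilon .$$
*It uses only the values $\int\varphi\,d\nu$ of efficiently computable functions $\varphi:V\to[-1,1]$, up to an arbitrary error $\tau$. Here $1/\tau$ is a fixed polynomial in $D$, $B$ and $1/\varepsilon$.*

## 4 Learning with Noisy PRO

In this section, we state the model and derive a risk estimator. Proofs that are not given in the text are in the supplementary material.

### 4.1 The Noisy PRO Framework

Each instance comes with two distinct pairs of labels, drawn uniformly and independently of $(x,y)$. For a drawn pair $\{j,k\}$, the annotator returns $z_{jk}=-z_{kj}\in\{\pm1\}$, where $z_{jk}=1$ means $j\succ k$. The learner sees $x$, the two pairs and the two answers.

**Assumption 1 (separability).** Some linear scorer $f^*$ has $\operatorname{err}(f^*)=0$.

The labels need not be determined by $x$. The relevant labels form a top segment of the ranking, whose length may be random and may depend on $x$ in any way.

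**Assumption 2 (no complements).** Almost surely, $y$ lies in a known family $\mathcal Y\subseteq\{0,1\}^q$ with a polynomial-time membership test. No non-constant $u$ has both $u\in\mathcal Y$ and $\mathbf 1-u\in\mathcal Y$.

The main example is $\mathcal Y=\{y:\sum_jy_j<q/2\}$.

**Assumption 3 (annotator).** Given $(x,y)$ and the drawn pairs, the answers are independent, with means
$$\kappa_{jk}(x,y)\,(y_j-y_k),\qquad \kappa_{jk}(x,y)=\kappa_{kj}(x,y)\in[\beta,1].\tag{1}$$
The learner knows $\beta>0$ and nothing else about the functions $\kappa_{jk}$.

Thus a tie is answered by a fair coin, and any other pair is answered wrongly with probability $(1-\kappa_{jk})/2$. The annotator in the experiments of Xie and Huang [2021] has $\kappa_{jk}\equiv1$.

### 4.2 The Proposed Method

We say that $y$ *separates* $j$ and $k$ if $y_j\ne y_k$. It *isolates* $j$ in a triple $T=\{j,k,l\}$ if $y_j\neq y_k=y_l$. At most one label of a triple is isolated.

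Let $C=\binom{q(q-1)/2}{2}\le q^4$ be the number of possible draws. Define
$$S_{j,T}=C\,z_{jk}z_{jl}\quad\text{if the drawn pairs are }\{j,k\}\text{ and }\{j,l\},$$
and $S_{j,T}=0$ otherwise. For a pair $\{j,k\}$, add the smallest remaining label to form a triple $T$, and put $S_{\{j,k\}}=S_{j,T}+S_{k,T}$.

**Lemma 2.** *Under Assumption 3, $\mathbb E[S_{j,T}\mid x,y]$ lies in $[\beta^2,1]$ if $y$ isolates $j$ in $T$, and is zero otherwise. Likewise, $\mathbb E[S_{\{j,k\}}\mid x,y]$ lies in $[\beta^2,1]$ if $y$ separates $j$ and $k$, and is zero otherwise.*

In these statistics, noise changes only the weight of an example. However, they involve just three labels and cannot distinguish $y$ from $\mathbf 1-y$. Assumption 2 resolves the ambiguity only once all $q$ labels have been split into two groups. The next two lemmas close this gap.

The first rests on an identity. For distinct reals $t_1,t_2,t_3$ and $\{j,k,l\}=\{1,2,3\}$, put $Q_j=(t_j-t_k)(t_j-t_l)(t_k-t_l)^2$. Then
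$$Q_1+Q_2+Q_3=0,\qquad Q_j>0\iff t_j\text{ is the largest or the smallest}.\tag{2}$$
An isolated label has an extreme score under $f^*$. We therefore look for three quartic polynomials in $x$ that sum to zero, each positive wherever its label is isolated. This is a linear program. At every $x$, one of the three polynomials must be non-positive, which singles out a label.

**Lemma 3.** *Let Assumptions 1 and 3 hold, let $T$ be a triple, and let $\alpha,\delta\in(0,1)$. In time $\operatorname{poly}(q,d,L,1/\beta,1/\alpha,\log(1/\delta))$, one can learn an efficiently computable map $m_T:\mathcal X\to T$ such that, with probability at least $1-\delta$,*
$$\Pr[\,y\text{ isolates }m_T(x)\text{ in }T\,]\le\alpha .$$

We call $m_T(x)$ the *pivot* of $T$. Pivots are learned separately, so they need not be the middle elements of any common ranking. The next lemma does not require this. A *cut* is a pair $\{u,\mathbf 1-u\}$ with $u$ non-constant. Separation and isolation depend only on the cut.

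**Lemma 4.** *Choose an arbitrary pivot in every triple, and call a cut admissible if it isolates the pivot in no triple. Every admissible cut has a private pair, that is, two labels that it separates and that no other admissible cut separates. In particular, there are at most $\binom q2$ admissible cuts. They can be listed, each with a private pair, in time $\operatorname{poly}(q)$.*

Given the pivots $m_T(x)$, let $\mathcal C(x)$ be the set of non-constant $u\in\mathcal Y$ whose cut is admissible, and let $\pi(x,u)$ be the private pair found for that cut. For a loss $\ell:\mathcal X\times\mathcal Y\to[-1,1]$, the proposed estimator is
$$\tilde\ell=\sum_{u\in\mathcal C(x)}S_{\pi(x,u)}\,\ell(x,u).\tag{3}$$
It is computed from one PRO example, and $|\tilde\ell|\le q^6$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\xi,\delta\in(0,1)$. In time $\operatorname{poly}(q,d,L,1/\beta,1/\xi,\log(1/\delta))$, one can learn pivots for which the following holds with probability at least $1-\delta$. There is a weight $\omega(x,y)$, equal to zero for constant $y$ and lying in $[\beta^2,1]$ otherwise, such that for all losses $\ell:\mathcal X\times\mathcal Y\to[-1,1]$ simultaneously,*
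$$\big|\,\mathbb E[\tilde\ell]-\mathbb E[\omega(x,y)\,\ell(x,y)]\,\big|\le\xi.\tag{4}$$

*Proof.* Apply Lemma 3 to each triple, with $\alpha=\xi/q^5$ and failure probability $\delta/q^3$. Call $(x,y)$ *bad* if $y$ isolates some pivot $m_T(x)$ in its triple. By a union bound, $\Pr[\text{bad}]\le\xi/q^2$. We compute $\mathbb E[\tilde\ell\mid x,y]$ in three cases.

If $y$ is constant, it separates no pair, so the conditional mean is zero by Lemma 2.

If $y$ is non-constant and $(x,y)$ is not bad, then $y\in\mathcal C(x)$. For $u\in\mathcal C(x)$, the vector $y$ separates the private pair $\pi(x,u)$ exactly when $u$ and $y$ have the same cut. By Assumption 2, this means $u=y$. Hence
$$\mathbb E[\tilde\ell\mid x,y]=\omega(x,y)\ell(x,y),\qquad\text{where }\ \omega(x,y):=\mathbb E[S_{\pi(x,y)}\mid x,y]\in[\beta^2,1].$$

If $(x,y)$ is bad, set $\omega(x,y)=1$. The conditional mean then differs from $\omega\ell$ by at most $|\mathcal C(x)|+1\le q^2$.

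Averaging over $(x,y)$ gives (4). $\square$

The weight $\omega$ is unknown and is never estimated. This does no harm under separability, since a scorer with a small weighted error has an error at most $\beta^{-2}$ times larger.

## 5 Theoretical Analysis

In this section, we give the learning guarantee and then examine which of its conditions are needed.

### 5.1 Polynomial-Time Learning

The algorithm learns the pivots and then solves the constraints
$$\langle w_j-w_k,x\rangle>0\qquad(y_j=1,\ y_k=0)$$
by Lemma 1, answering each of its queries with the estimator (3).

**Theorem 2.** *Let $q\ge3$, let Assumptions 1–3 hold, and let $\varepsilon,\delta\in(0,1)$. From two orderings per instance, with $\operatorname{poly}(q,d,L,1/\beta,1/\varepsilon,\log(1/\delta))$ examples and time, one can achieve the following with probability at least $1-\delta$.*

*(i) Find a linear scorer $\hat f$ with $\operatorname{err}(\hat f)\le\varepsilon$.*

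*(ii) If, in addition, $y$ is almost surely non-constant and each label is a halfspace, $y_j=I(\langle w_j^*,x\rangle>0)$, find $q$ halfspaces that predict the entire vector $y$ correctly with probability at least $1-\varepsilon$.*

*Both algorithms are SQ algorithms with inverse-polynomial tolerance.*

If the number of relevant labels is a known constant $s$, part (i) already recovers the label set as the top $s$ labels. The algorithms use only the product of the two answers. Their guarantees therefore survive even if an adversary reverses both answers on any examples that it chooses.

### 5.2 Lower Bounds

**Theorem 3.** *Fix $q\ge3$ and $K\ge1$. For each setting below, there are constants $\beta,c>0$ and, for infinitely many $d$, a family of problems with $L=O(\sqrt d)$ in which every label is a halfspace, such that the following holds. If an SQ algorithm makes $Q$ queries of tolerance $\tau$ and, on each problem, outputs with probability at least $2/3$ a scorer of any form with $\operatorname{err}\le c/\sqrt d$, then*
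$$Q/\tau^2\ge2^{\Omega(\sqrt d)}.$$

*(a) **One ordering.** At most one label is relevant. Each instance has one ordering of a uniformly random pair, from an annotator obeying (1) with $\beta=1$.*

*(b) **Noisy labels.** Exactly one label is relevant. Each instance has $K$ copies of $y$, whose entries are flipped independently with probabilities that depend on the instance and the label and are at most $(1-\beta)/2$.*

*(c) **Complementary label sets.** We have $y\in\{u,\mathbf 1-u\}$ for an arbitrary fixed non-constant $u$. Each instance has $K$ independent orderings obeying (1), on random pairs that may repeat.*

The label distributions in (a) and (b) satisfy Assumptions 1 and 2, so two noisy orderings learn them in polynomial time. Part (c) applies to every family that contains two complementary non-constant vectors. Among efficiently recognizable families, Assumption 2 therefore describes exactly those for which a fixed number of orderings permits efficient SQ learning at every constant noise level.

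Part (b) also shows that fairness on ties cannot simply be dropped. Answer the $r$-th pair $\{j,k\}$ with mean $\tilde y_j-\tilde y_k$, where $\tilde y$ is the $r$-th noisy copy. This annotator obeys (1) on all untied pairs, and the lower bound carries over to it.

## 6 Conclusion

We have shown that two noisy relevance orderings per instance suffice to learn a linearly separable multi-label ranking in polynomial time, provided that errors are independent and bounded, ties are broken fairly, and complementary label sets are excluded. For SQ algorithms, neither one ordering nor a noisy copy of all the labels suffices. The results concern computational feasibility: the degree of the polynomial is large, and we report no experiments. Finding a practical algorithm, and handling data far from separable, remain open.

# Supplementary Material

## 1 Proof of Lemma 1

The system $\langle w,v\rangle\ge1$, for $v$ in the support of $\nu$, is feasible and has integer coefficients. By Cramer's rule, it has a solution of norm at most $2^{\operatorname{poly}(D,B)}$. Divide all vectors of $V$ by $D2^B$, so that $\|v\|\le1$. Scaling the solution down, we obtain a known $\rho=2^{-\operatorname{poly}(D,B)}$ and an unknown ball $\mathcal B$ of radius $\rho$, contained in the unit ball, such that
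$$\langle w,v\rangle\ge\rho\qquad\text{for all }w\in\mathcal B\text{ and all }v\text{ in the support}.\tag{5}$$

We run the central-cut ellipsoid method from the unit ball. It has the following property [Grötschel et al., 1988, Theorem 3.2.1]. If each proposed centre $c$ is answered by a vector $u$ with $\langle w,u\rangle>\langle c,u\rangle$ for all $w\in\mathcal B$, then at most $\operatorname{poly}(D,\log(1/\rho))$ centres are proposed, each of polynomial bit length.

Set
$$J=\lceil2D\log_2(1/\rho)\rceil,\qquad \theta=\frac{\varepsilon}{72DJ},\qquad \tau\le\frac{\varepsilon\theta}{20D}.$$
At a centre $c$, let $R=\{v\in V:\langle c,v\rangle\le0\}$ and estimate $\nu(R)$. If the estimate is at most $3\varepsilon/4$, output $c$, which is correct. Otherwise $\nu(R)\ge\varepsilon/2$, and it suffices to find $u$ with $\langle c,u\rangle\le0<\langle w,u\rangle$ for all $w\in\mathcal B$.

**Rescaling.** Starting from $A=I$, we maintain an invertible matrix $A$ and shrink $R$, preserving
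$$\|Av\|\le1\ \text{ for all }v\in R,\qquad\|A\|\le1/\rho.\tag{6}$$
Compute a symmetric estimate $\hat G$, within $\theta$ in operator norm, of
$$G=\int_R(Av)(Av)^\top d\nu+\rho^2AA^\top .$$
By (6), this uses only queries with values in $[-1,1]$. If $\hat G\succeq2\theta I$, stop. Otherwise, find a unit vector $e$ with $e^\top\hat Ge<2\theta$, so that $e^\top Ge\le3\theta$. Remove from $R$ every $v$ with $\langle e,Av\rangle^2>1/(6D)$, and then update
$$A\leftarrow\frac{(I+ee^\top)A}{1+1/(4D)}.$$

If $\|s\|\le1$ and $\langle e,s\rangle^2\le1/(6D)$, then
$$\|(I+ee^\top)s\|^2=\|s\|^2+3\langle e,s\rangle^2\le\big(1+1/(4D)\big)^2 .$$
This applies to $s=Av$ for each retained $v$. It also applies to $s=\rho Ar$ for each unit vector $r$, because $\langle e,s\rangle^2\le e^\top Ge\le3\theta\le1/(6D)$. Hence (6) is preserved.

Each update multiplies $\det A$ by $2(1+1/(4D))^{-D}>3/2$, while $\det A\le\rho^{-D}$. There are therefore at most $J$ updates. By Markov's inequality, each removes mass at most $18D\theta$. When the loop stops, we thus have $\nu(R)\ge\varepsilon/4$ and $G\succeq\theta I$.

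**The cut.** Let $g=\int_RAv\,d\nu$. Fix $w\in\mathcal B$ and put $w'=A^{-\top}w$. By (5) and (6), every $v\in R$ in the support satisfies
$$\rho\le\langle w,v\rangle=\langle w',Av\rangle\le\|w'\|.$$
In particular, $\rho^2\|w\|^2\le\rho^2\le\frac4\varepsilon\int_R\langle w,v\rangle^2d\nu$. It follows that
$$\theta\|w'\|^2\le w'^\top Gw'=\int_R\langle w,v\rangle^2d\nu+\rho^2\|w\|^2\le\frac5\varepsilon\int_R\langle w,v\rangle^2d\nu\le\frac5\varepsilon\|w'\|\langle w',g\rangle .$$
Thus $\langle w',g\rangle\ge\varepsilon\theta\|w'\|/5$.

By the definition of $R$, the vector $g$ lies in the convex set $\{s:\langle A^{-\top}c,s\rangle\le0\}$. Estimate $g$ within $\varepsilon\theta/10$ in norm and project the estimate onto this set. The result $\hat g$ is still within $\varepsilon\theta/10$ of $g$. Then $u=A^{-1}\hat g$ satisfies $\langle c,u\rangle\le0$, and $\langle w,u\rangle=\langle w',\hat g\rangle>0$ for all $w\in\mathcal B$.

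**Precision.** Entrywise error $2\tau$ suffices for both $\hat G$ and the estimate of $g$, so their entries can be rounded to multiples of a rational $\tau$. Symmetric Gaussian elimination on $\hat G-2\theta I$ finds a rational multiple of $e$, and hence $ee^\top$, of polynomial bit length. The matrix $A$ is a product of at most $J$ factors of this size. All computations therefore take polynomial time. $\square$

## 2 Proof of Lemma 2

The required two pairs are drawn with probability $1/C$. By conditional independence and (1),
$$\mathbb E[S_{j,T}\mid x,y]=\kappa_{jk}\kappa_{jl}\,(y_j-y_k)(y_j-y_l).$$
The product $(y_j-y_k)(y_j-y_l)$ is one if $j$ is isolated and zero otherwise. This proves the first claim.

If $y_j\ne y_k$, the third label of $T$ agrees with exactly one of $j$ and $k$, so exactly one of them is isolated. If $y_j=y_k$, neither is isolated. This proves the second claim. $\square$

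## 3 Proof of Lemma 3

We first verify (2). With $\Delta=(t_1-t_2)(t_1-t_3)(t_2-t_3)$, we have
$$Q_1=\Delta\,(t_2-t_3),\qquad Q_2=\Delta\,(t_3-t_1),\qquad Q_3=\Delta\,(t_1-t_2),$$
so the sum is zero. The sign of $Q_j$ is that of $(t_j-t_k)(t_j-t_l)$, which is positive exactly when $t_j$ is extreme.

The set $\mathcal X$ is finite, $x_1=1$, and the inequalities in Assumption 1 are strict. After a small generic change of the constant terms of $f^*$, we may therefore assume that its $q$ scores are distinct at every $x$.

Write $T=\{1,2,3\}$ and $\Phi(x)=x^{\otimes4}$. Substituting $t_j=f_j^*(x)$ gives $Q_j=\langle a_j,\Phi(x)\rangle$ for some vectors $a_j$. Define
$$v_1(x)=(\Phi(x),0),\qquad v_2(x)=(0,\Phi(x)),\qquad v_3(x)=(-\Phi(x),-\Phi(x)).$$
By (2), the vector $w=(a_1,a_2)$ satisfies $\langle w,v_j(x)\rangle=Q_j$ for $j=1,2,3$.

Define a measure $\nu$ by
$$\int\varphi\,d\nu=\mathbb E\Big[\sum_{j=1}^3S_{j,T}\,\varphi(v_j(x))\Big].\tag{7}$$
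By Lemma 2, it is non-negative and has mass at most one. Its support consists of vectors $v_j(x)$ such that $y$ isolates $j$ for some $(x,y)$ in the support of $p$. In that case, Assumption 1 places $f_j^*(x)$ above both other scores or below both of them, so $\langle w,v_j(x)\rangle>0$.

Apply Lemma 1 with $D=2d^4$, $B=4L$ and accuracy $\beta^2\alpha$. The variable inside (7) is observable and bounded by $q^4$. We answer each query by its average over fresh examples. By Hoeffding's inequality and a union bound, polynomially many examples make all answers accurate with probability at least $1-\delta$.

Let $\hat w$ be the output. Since $v_1+v_2+v_3=0$, some $j$ has $\langle\hat w,v_j(x)\rangle\le0$. Let $m_T(x)$ be the first such $j$. Lemma 2 gives
$$\beta^2\Pr[\,y\text{ isolates }m_T(x)\text{ in }T\,]\le\nu\{v:\langle\hat w,v\rangle\le0\}\le\beta^2\alpha .\qquad\square$$

## 4 Proof of Lemma 4

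Let $n(j,k)$ be the number of admissible cuts that separate $j$ and $k$. Fix an admissible cut, represented by $u$. Among the pairs that it separates, choose $\{j,k\}$ with the smallest $n(j,k)$. We claim that this pair is private.

Suppose that a different admissible cut, represented by $u'$, also separates $j$ and $k$. Choose the representative $u'$ so that it agrees with $u$ on $j$ and $k$. Since the cuts differ, some third label $l$ has $u_l\ne u'_l$. Exchanging the names $j$ and $k$ if necessary, we have
$$u_l=u_j\ne u_k,\qquad u'_l=u'_k\ne u'_j .$$
In the triple $\{j,k,l\}$, the vector $u$ isolates $k$ and the vector $u'$ isolates $j$. The pivot must therefore be $l$.

Any admissible cut that separates $l$ from $k$ does not isolate $l$. It thus keeps $l$ with $j$, and so separates $j$ from $k$. On the other hand, $u'$ separates $j$ from $k$ but not $l$ from $k$. Hence $n(l,k)<n(j,k)$. Since $u$ separates $l$ from $k$, this contradicts the choice of $\{j,k\}$.

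Different cuts have different private pairs, which gives the bound $\binom q2$. The same bound holds for the labels $\{1,\dots,i\}$ with the pivots of their own triples. An admissible cut of $\{1,\dots,i+1\}$ restricts either to a constant vector or to an admissible cut of $\{1,\dots,i\}$. We can therefore add one label at a time, testing at most $2\binom i2+1$ candidates at each step. Private pairs are then found by trying all pairs. $\square$

## 5 Proof of Theorem 2

**Part (i).** Let $\tau$ be the tolerance in Lemma 1 for $D=qd$, $B=L$ and accuracy $\beta^2\varepsilon/q^2$. It depends only on these parameters. Apply Theorem 1 with $\xi=\tau/2$ and failure probability $\delta/2$, and fix the resulting weight $\omega$.

For a query $\varphi$, define the loss
$$\ell_\varphi(x,y)=\frac1{q^2}\sum_{j,k:\ y_j=1,\ y_k=0}\varphi\big((e_j-e_k)\otimes x\big)\in[-1,1].$$
The formula $\int\varphi\,d\nu=\mathbb E[\omega\,\ell_\varphi]$ defines a non-negative measure of mass at most one. By Assumption 1, the concatenated weights of $f^*$ have a positive inner product with every vector in its support.

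Run Lemma 1 on $\nu$. Answer each query $\varphi$ by averaging the estimator (3) for $\ell_\varphi$ over fresh examples. The bias is at most $\tau/2$ by (4). The estimator is bounded by $q^6$, so polynomially many examples make all sampling errors at most $\tau/2$, with probability at least $1-\delta/2$.

Write the output as $\hat w=(\hat w_1,\dots,\hat w_q)$ and put $\hat f_j(x)=\langle\hat w_j,x\rangle$. If $\hat f$ errs on $(x,y)$, then $y$ is non-constant, so $\omega(x,y)\ge\beta^2$. Also, at least one vector in the sum defining $\ell_\varphi(x,y)$ has a non-positive inner product with $\hat w$. Hence
$$\frac{\beta^2}{q^2}\operatorname{err}(\hat f)\le\nu\{v:\langle\hat w,v\rangle\le0\}\le\frac{\beta^2\varepsilon}{q^2}.$$

**Part (ii).** By slightly lowering the constant terms, we may assume that $(2y_j-1)\langle w_j^*,x\rangle>0$ on the finite support. Repeat the argument with
$$\ell_\varphi(x,y)=\frac1{q^2}\sum_{j=1}^q\varphi\big((2y_j-1)\,e_j\otimes x\big).$$
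Now $\omega\ge\beta^2$ almost surely. Thus, with probability at least $1-\varepsilon$ over $(x,y)$, all $q$ inequalities $(2y_j-1)\langle\hat w_j,x\rangle>0$ hold.

Here and in Lemma 3, the examples are used only to estimate expectations of polynomially bounded functions to inverse-polynomial accuracy. The algorithms are therefore SQ algorithms. $\square$

## 6 Proof of Theorem 3

All three parts use one construction. Fix an integer $M\ge1$. For large $m$, let $N=2^m>M$ and $n=2m+1$. Let $\Sigma$ be the set of vectors of even weight in $\{0,1\}^n$, so that $|\Sigma|=N^2$. Let $U$ be the uniform distribution on the points
$$(a,b)\in\{0,\dots,N-1\}^n\times\{0,\dots,(n+1)N-1\}.$$
The features are the monomials of degree at most two in $(a,b)$, so $d=\Theta(m^2)$ and $L=O(m)$.

For $\sigma\in\Sigma$ and $0\le i\le M$, put
$$t_\sigma=b-\langle\sigma,a\rangle,\qquad C^i_\sigma=\{t_\sigma\equiv i \bmod N\},\qquad Z^i_\sigma=\{t_\sigma=i\}.$$
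Both $Z^i_\sigma$ and its complement are halfspaces in the features, given by the sign of $1-2(t_\sigma-i)^2$. For every $a$, the value $\langle\sigma,a\rangle+i$ lies in the range of $b$. Therefore $U(Z^i_\sigma)=1/((n+1)N)$, and also $U(C^i_\sigma)=1/N$.

Let $D_\sigma$ be uniform on $\bigcup_{i=0}^MC^i_\sigma$. On this set, its density with respect to $U$ is $h=N/(M+1)$. Each $Z^i_\sigma$ has $D_\sigma$-mass $\mu=1/((M+1)(n+1))=\Theta(1/\sqrt d)$.

**Lemma 5.** *Let $P_i,P_i'$, for $0\le i\le M$, be distributions on a finite set with $\sum_iP_i=\sum_iP_i'$. Draw a point from $D_\sigma$, and attach an observation whose law is $P_i$ on $Z^i_\sigma$ and $P'_i$ on $C^i_\sigma\setminus Z^i_\sigma$. Suppose that, for every $\sigma$, an SQ algorithm outputs with probability at least $2/3$ a set $H$ with*
$$D_\sigma(Z^0_\sigma\setminus H)+D_\sigma(Z^1_\sigma\cap H)\le\mu/2.\tag{8}$$
*If it uses $Q$ queries of tolerance $\tau$, then $Q/\tau^2=\Omega(N)$, where the constant depends only on $M$.*

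*Proof.* In $L^2(U)$, define
$$F^i_\sigma=h\,(I_{C^i_\sigma}-1/N),\qquad G^i_\sigma=h\,(I_{Z^0_\sigma}-I_{Z^i_\sigma}).$$
Each has squared norm at most $N$.

Let $\sigma\ne\sigma'$. The residue of $t_\sigma$ modulo $N$ is uniform and independent of $a$. The difference $t_\sigma-t_{\sigma'}=\langle\sigma'-\sigma,a\rangle$ is a function of $a$ and is uniform modulo $N$. The residues of $t_\sigma$ and $t_{\sigma'}$ are thus independent, and $\langle F^i_\sigma,F^i_{\sigma'}\rangle=0$.

Let $\lambda$ be the probability mass function of $\langle\sigma'-\sigma,a\rangle$. Since $\sigma$ and $\sigma'$ differ in at least two coordinates, this is a sum of at least two independent variables, each uniform on $N$ consecutive integers. For two such variables, consecutive probabilities differ by at most $N^{-2}$, and further convolution preserves this bound. Hence
$$|\langle G^i_\sigma,G^i_{\sigma'}\rangle|=\frac{h^2}{(n+1)N}\,\big|2\lambda(0)-\lambda(i)-\lambda(-i)\big|\le\frac{2Mh^2}{(n+1)N^3}\le\frac1N .$$

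For fixed $i$, the Gram matrices of $(F^i_\sigma)_\sigma$ and $(G^i_\sigma)_\sigma$ therefore have operator norm at most $2N$. For uniform $\sigma\in\Sigma$ and any function $g$ with $|g|\le1$, this gives
$$\mathbb E_\sigma\langle g,F^i_\sigma\rangle^2\le2/N,\qquad\mathbb E_\sigma\langle g,G^i_\sigma\rangle^2\le2/N.\tag{9}$$

Given a query $\psi$, let $\psi_i$ and $\psi'_i$ be the functions of $(a,b)$ obtained by averaging the observation under $P_i$ and $P_i'$. The true expectation of $\psi$ is
$$h\sum_i\langle\psi'_i,I_{C^i_\sigma}\rangle+h\sum_i\langle\psi_i-\psi'_i,I_{Z^i_\sigma}\rangle.$$
Call $\frac1{M+1}\sum_i\mathbb E_U[\psi'_i]$ the *default answer*. It does not depend on $\sigma$. Since $\sum_i(\psi_i-\psi'_i)=0$, the true expectation minus the default answer is
$$\sum_{i=0}^M\langle\psi'_i,F^i_\sigma\rangle-\sum_{i=1}^M\langle\psi_i-\psi'_i,G^i_\sigma\rangle .$$
By (9) and the triangle inequality, its mean square over $\sigma$ is at most $18(M+1)^2/N$.

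Let the oracle give the default answer whenever it is within tolerance. Fix the algorithm's random bits. Default answers then determine a fixed sequence of at most $Q$ queries and a fixed output $H$. By Markov's inequality, the actual run differs from this one for at most a fraction $18(M+1)^2Q/(N\tau^2)$ of all $\sigma$.

Condition (8) implies $\langle I_H,G^1_\sigma\rangle\ge\mu/2$. By (9), the fixed set $H$ satisfies this for at most a fraction $8/(N\mu^2)$ of all $\sigma$. Averaging over the random bits gives
$$\frac23\le\frac{18(M+1)^2Q}{N\tau^2}+\frac8{N\mu^2}.$$
The last term tends to zero as $m\to\infty$. $\square$

In each part below, there are labels $j,k$ with $(y_j,y_k)=(1,0)$ on $Z^0_\sigma$ and $(y_j,y_k)=(0,1)$ on $Z^1_\sigma$. A scorer with $\operatorname{err}(f)\le\mu/2$ then yields the set $H=\{f_j>f_k\}$, which satisfies (8). Since $N=2^{\Omega(\sqrt d)}$, it remains to bring the observations into the form of Lemma 5.

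**Part (a).** Take $M=q-1$. Let $y=e_{i+1}$ on $Z^i_\sigma$ and $y=\mathbf 0$ elsewhere. Each $P_i'$ is a uniform pair with a fair answer. For every pair $\{j,k\}$, the average of $y_j-y_k$ over $y=e_1,\dots,e_q$ is zero. The average of the $P_i$ is therefore also a uniform pair with a fair answer, as required.

**Parts (b) and (c).** Take $M=2K$, $\gamma=\cos(\pi/(M+1))$ and $\beta=(1-\gamma)/(3+\gamma)$. Define
$$\vartheta(s)=\frac{2\cos s-1-\gamma}{3+\gamma},\qquad\vartheta_i=\vartheta\Big(\frac{2i\pi}{M+1}\Big),\qquad\vartheta'_i=\vartheta\Big(\frac{(2i+1)\pi}{M+1}\Big),\qquad 0\le i\le M.$$
Then $\vartheta_0=\beta$. All the other angles have cosine at most $\gamma$, so all the other values lie in $[-1,-\beta]$.

Let $P_i$ and $P'_i$ be the laws of $M$ independent signs with mean $\vartheta_i$ and $\vartheta'_i$, respectively. When the mean is $\vartheta(s)$, the probability of any sign sequence is a trigonometric polynomial in $s$ of degree at most $M$. Its average over any $M+1$ equally spaced angles equals its constant term. Thus $\sum_iP_i=\sum_iP'_i$, and Lemma 5 applies to the signs.

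It also applies to any observation generated from the signs without knowledge of $\sigma$, because a query about that observation can be averaged into a query about the signs.

For (b), let $y=e_1$ on $Z^0_\sigma$ and $y=e_2$ elsewhere. From two unused signs $r,r'$, form the noisy copy
$$\Big(\frac{1+r}2,\ \frac{1-r'}2,\ 0,\dots,0\Big).$$
The $2K$ signs give $K$ copies, whose entries are wrong independently, each with probability at most $(1-\beta)/2$.

For (c), let $y=u$ on $Z^0_\sigma$ and $y=\mathbf 1-u$ elsewhere. Answer a pair $\{j,k\}$ by a fair coin if $u_j=u_k$, and otherwise by $(u_j-u_k)\,r$ for an unused sign $r$. The answers are independent and satisfy (1), with $\kappa_{jk}$ equal to the absolute value of the mean of the signs, which is at least $\beta$. $\square$
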